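# A Short Convergence Proof for the 2-Factor-Method with a Modified Lagrange Function

Claude

*Autonomous unpublished manuscript*

Brezhneva, Evtushenko, and Tret'yakov [4] applied the 2-factor-method (see [3]) to the optimality system generated by the modified Lagrange function of [6]. Their main result [4, Theorem 2] is local quadratic convergence without strict complementarity. It assumes $C^3$ data, linearly independent gradients of the active constraints, a second-order sufficient condition, and a known set of weakly active constraints. This note gives a short, self-contained proof under the same assumptions. The idea is to complete a square: after a translation of the multipliers, the 2-factor-method becomes the ordinary Newton method for a problem in which strict complementarity holds.

The argument in [4] rests on a general convergence theorem for 2-regular mappings and a lemma on block matrices, both stated there without proof. The constraints are sorted into three groups in order to identify the 2-factor-operator with a matrix of the required form. The survey [2, Section 4.5] takes the same route; see also [5] and [1, Section 4.5]. Here the reduction is made by one identity, formula (6), which does not appear in [2, 4]. The two steps that remain are classical and are written out in full: the kernel argument for a strictly complementary Kuhn–Tucker system (see [7]) and the error estimate for Newton's method (see [8]).

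Let $x^*$ be a solution of the problem

$$
\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,m\}, \tag{1}
$$

where $f,g_i\in C^3(\mathbb R^n)$. With $w=[x,\lambda]\in\mathbb R^{n+m}$, the modified Lagrange function and its gradient are

$$
\mathcal L_E(w)=f(x)+\frac12\sum_{i=1}^m\lambda_i^2g_i(x),\qquad
G(w)=\begin{bmatrix}\nabla f(x)+\frac12\sum_{i=1}^m\lambda_i^2\nabla g_i(x)\\[2pt] D(\lambda)g(x)\end{bmatrix}, \tag{2}
$$

where $D(\lambda)=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Write $I=\{i\mid g_i(x^*)=0\}$. The first assumption of [4] is the constraint regularity condition:

(i) The vectors $\nabla g_i(x^*)$, $i\in I$, are linearly independent.

Under (i), the Kuhn–Tucker theorem provides multipliers $v_i^*\ge0$ at $x^*$. Fix any $\lambda^*$ with $(\lambda_i^*)^2=2v_i^*$, and put $w^*=[x^*,\lambda^*]$ and $V=\nabla^2_{xx}\mathcal L_E(w^*)$. Then $G(w^*)=0$; in particular, $\lambda_i^*=0$ for $i\notin I$. The second assumption is the second-order sufficient condition:

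(ii) For some $\nu>0$, we have $z^\top Vz\ge\nu\|z\|^2$ whenever $\nabla g_i(x^*)^\top z\le0$ for all $i\in I$.

Let $I_0=\{i\in I\mid\lambda_i^*=0\}$ be the set of weakly active constraints. Define $h=[0_n,\eta]$, where $\eta_i=1$ for $i\in I_0$ and $\eta_i=0$ otherwise. The 2-factor-method is the iteration

$$
w^{k+1}=w^k-[G'(w^k)+G''(w^k)h]^{-1}[G(w^k)+G'(w^k)h],\qquad k=0,1,\dots, \tag{3}
$$

that is, Newton's method for the mapping

$$
\Phi(w)=G(w)+G'(w)h. \tag{4}
$$

We work with the translated multipliers

$$
\mu=\lambda+\eta,\qquad \mu^*=\lambda^*+\eta. \tag{5}
$$

**Lemma.** *For all $w$,*

$$
\Phi(w)=\begin{bmatrix}\nabla f(x)+\frac12\sum_{i=1}^m(\mu_i^2-\eta_i^2)\nabla g_i(x)\\[2pt] D(\mu)g(x)\end{bmatrix}. \tag{6}
$$

*Moreover, for every $i$,*

$$
(\mu_i^*)^2-\eta_i^2=(\lambda_i^*)^2,\qquad\text{and}\qquad \mu_i^*\ne0\iff g_i(x^*)=0. \tag{7}
$$

**Proof.** The vector $G'(w)h$ is the derivative of $G$ with respect to $\lambda$ in the direction $\eta$. Adding it to $G(w)$ therefore replaces $\lambda_i^2$ by $\lambda_i^2+2\lambda_i\eta_i=\mu_i^2-\eta_i^2$ in the first block of (2), and $\lambda$ by $\mu$ in the second. This is (6). Of the two numbers $\lambda_i^*$ and $\eta_i$, exactly one is nonzero if $i\in I$, and both vanish if $i\notin I$. This gives (7). ■

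**Theorem** ([4, Theorem 2]). *Let $x^*$ solve problem* (1) *with $f,g_i\in C^3(\mathbb R^n)$, and let conditions* (i) *and* (ii) *hold. Then there are $\varepsilon,\alpha>0$ such that, whenever $\|w^0-w^*\|<\varepsilon$, the sequence* (3) *is well defined, converges to $w^*$, and satisfies*

$$
\|w^{k+1}-w^*\|\le\alpha\|w^k-w^*\|^2,\qquad k=0,1,\dots. \tag{8}
$$

**Proof.** By (6) and (7), $\Phi\in C^2$ and $\Phi(w^*)=G(w^*)=0$. Suppose that $\Phi'(w^*)[z,u]=0$, where $z\in\mathbb R^n$ and $u\in\mathbb R^m$. Differentiating (6) and using (7), we obtain

$$
Vz+\sum_{i\in I}\mu_i^*u_i\nabla g_i(x^*)=0,\qquad
\mu_i^*\nabla g_i(x^*)^\top z+g_i(x^*)u_i=0,\quad i=1,\dots,m.
$$

By (7), the last $m$ equations say that $\nabla g_i(x^*)^\top z=0$ for $i\in I$ and $u_i=0$ for $i\notin I$. Multiplying the first equation by $z^\top$ gives $z^\top Vz=0$, so $z=0$ by (ii). The first equation and (i) now give $\mu_i^*u_i=0$, hence $u_i=0$, for $i\in I$. Thus $\Phi'(w^*)$ is invertible.

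Choose a ball about $w^*$ on which $\Phi'$ is invertible, $\|\Phi'(w)^{-1}\|\le M$, and $\|\Phi''(w)\|\le K$, with $M,K>0$. If $w^k$ lies in this ball, then (3) and Taylor's formula yield

$$
\|w^{k+1}-w^*\|=\bigl\|\Phi'(w^k)^{-1}\bigl[\Phi(w^*)-\Phi(w^k)-\Phi'(w^k)(w^*-w^k)\bigr]\bigr\|\le\frac{MK}{2}\|w^k-w^*\|^2 .
$$

Take $\alpha=MK/2$, and take $\varepsilon$ smaller than both $1/(2\alpha)$ and the radius of the ball. By induction, each step at least halves the error, so the iterates stay in the ball, satisfy (8), and converge to $w^*$. ■

The lemma also explains why the degeneracy disappears. Formula (6) is the mapping (2) at the point $[x,\mu]$, with $f$ replaced by

$$
\tilde f=f-\frac12\sum_{i\in I_0}g_i .
$$

Since $\tilde f\ge f$ on $X$, with equality at $x^*$, the point $x^*$ also minimizes $\tilde f$ over $X$. In this new problem, each weakly active constraint has acquired the multiplier $1/2$, while the other multipliers and the matrix $V$ are unchanged. Hence the points $w^k+h$ are exactly the Newton iterates for the modified Lagrange function of a strictly complementary problem.

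Formula (6) settles a question of smoothness as well. The general convergence theorem [4, Theorem 1] requires $G\in C^3$, whereas $f,g_i\in C^3$ guarantees only $G\in C^2$. By (6), no derivative with respect to $x$ is lost in passing from $G$ to $\Phi$, so $C^3$ data are indeed enough. The general theorem itself follows from the last paragraph of our proof. That paragraph uses only that $\Phi\in C^2$, $\Phi(w^*)=0$, and $\Phi'(w^*)$ is invertible, and these properties hold for any $G\in C^3$ with $G(w^*)=0$, $G'(w^*)h=0$, and $G'(w^*)+G''(w^*)h$ invertible.

Note also that the lemma and the theorem hold, with the same proofs, for arbitrary nonzero values of $\eta_i$, $i\in I_0$. Condition (ii) is needed only for those $z$ that are orthogonal to all $\nabla g_i(x^*)$, $i\in I$.

The test problem of [4] shows the reduction explicitly.

**Example.** Let $f(x)=x_1^2+x_2^2+4x_1x_2$ and $g_i(x)=-x_i$, $i=1,2$. Here $w^*=0_4$, $I_0=\{1,2\}$, conditions (i) and (ii) hold with $\nu=2$, and $\tilde f=f+\frac12(x_1+x_2)$. Formula (6) reads

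$$
\Phi(w)=\begin{bmatrix}2x_1+4x_2-\frac12(\mu_1^2-1)\\ 4x_1+2x_2-\frac12(\mu_2^2-1)\\ -\mu_1x_1\\ -\mu_2x_2\end{bmatrix},\qquad \mu_i=\lambda_i+1 .
$$

Start from $x^0=0_2$ and $\lambda_1^0,\lambda_2^0>0$. The last two rows of the Newton system keep $x^k=0_2$, and the first two become Heron's iteration for the equation $\mu_i^2=1$:

$$
\mu_i^{k+1}=\frac12\Bigl(\mu_i^k+\frac1{\mu_i^k}\Bigr),\qquad\text{that is,}\qquad \lambda_i^{k+1}=\frac{(\lambda_i^k)^2}{2(1+\lambda_i^k)} .
$$

Thus the exponent 2 in (8) cannot be increased. From the same starting point, Newton's method for $G$ itself solves $\lambda_i^2=0$ and gives only $\lambda_i^{k+1}=\lambda_i^k/2$. ■
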